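# Encoded Distributed Optimization at the Exact Load Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Encoded optimization protects a distributed least-squares solver against slow workers by mixing the data with a Gaussian matrix. Avestimehr, Mousavi Kalan and Soltanolkotabi proved linear convergence under general constraints, but their guarantee lapses, whatever the load, once 2.4% of the rows straggle. We find the load that is needed at every straggler fraction. With $m$ encoded rows, $s$ adversarial stragglers and a convex constraint of complexity $m_0$, the worst-case threshold is $m\,\psi(s/m)=m_0$, where $\psi$ is a truncated Gaussian second moment. Above it, a new update at the master converges at a linear rate that depends on conditioning and on the distance to the threshold, rather than on the dimension. Below it, even sparse regression is unidentifiable. The same update tolerates any straggler fraction below one under nonconvex constraints.

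## 1 Introduction

A distributed gradient method is only as fast as its slowest worker. In *encoded optimization* [2], the workers store linear combinations of the data, and the master proceeds without the *stragglers* who answer late.

Avestimehr, Mousavi Kalan and Soltanolkotabi [1] analyzed projected gradient descent (PGD) in this framework. They showed that a Gaussian encoding with $m$ rows, any $s$ of which may be missing in each round, worsens the convergence rate by a term proportional to

$$\epsilon=\frac{2+9s\log(em/s)}{m}+4\sqrt{\frac{m_0}{m-s}}. \tag{1.1}$$

Here $m_0$ is a squared Gaussian width that measures the prior knowledge. The first term does not decrease with the load when $s/m$ is fixed, and it exceeds one when $s/m\ge0.024$.

Can more load compensate for any fraction of stragglers? What is the least load that does so? Is fast convergence possible at that load? The last question is the hardest, because the objective changes in every round, so there is no fixed function on which to descend. Our contributions are as follows.

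- For convex constraints we prove fast linear convergence whenever an *effective load* $m_{\rm eff}\approx m\psi(s/m)$ exceeds $m_0$, and we show that this threshold is exact.
- For arbitrary constraints we replace $\epsilon$ by $m_0/m_{\rm eff}$ in the convergence condition of [1]. The additive straggler term and the square root both disappear.
- We show that the theorem of [1] does not extend to randomized cosine transforms, which answers a question raised there.

The encoding, the workers and the messages are those of [1]. Only the master's update changes, and Remark 3 shows that some change is necessary.

## 2 Problem formulation

### 2.1 Setting

We observe $y=X\theta^*+w$, where $X\in\mathbb R^{n\times d}$, $\theta^*$ and $w$ are deterministic. As in [1], a regularizer $\mathcal R$ defines the closed set $\mathcal K=\{\theta:\mathcal R(\theta)\le\mathcal R(\theta^*)\}$. The master can evaluate a measurable nearest-point map $\mathcal P$ onto $\mathcal K$. Norms are Euclidean for vectors and spectral for matrices.

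### 2.2 Encoding and stragglers

The workers share the rows of $(AX,Ay)$, where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1)$ entries. We call $m$ the *load*. A subscript $S^c$ means that the rows in $S$ are set to zero. In round $\tau$ the master broadcasts $\theta_\tau$ and receives

$$\nabla_\tau=X^TA_{S_\tau^c}^TA_{S_\tau^c}(X\theta_\tau-y).$$

The set $S_\tau$ belongs to a fixed family $\mathfrak S$, chiefly $\mathfrak S_s=\{S:|S|\le s\}$. An adversary chooses it knowing $A$, the data, and everything the master has done so far. Encoded PGD is the update $\theta_{\tau+1}=\mathcal P(\theta_\tau-\mu\nabla_\tau)$.

### 2.3 The master's update

The master works in epochs, with parameters fixed in Section 3. An epoch starts from a center $c$ and a radius $D$. It uses an averaged projection $\mathcal Q(x)=z_N$, where $z_0=c$ and

$$\vartheta_j=\mathcal P\Big(\frac{x-\delta z_{j-1}}{1-\delta}\Big),\qquad z_j=\frac1j\sum_{i\le j}\vartheta_i .$$

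Starting from $G_0=0$, the master computes for $\tau=0,\dots,T-1$

$$\theta_\tau=\frac1N\sum_{i=1}^N\mathcal Q\Big(c+\frac{\delta D}{\sqrt{\bar m}}\,\xi_i-\zeta_iG_\tau\Big),\qquad G_{\tau+1}=(1-\beta)G_\tau+\frac{\beta\Lambda}{\bar m\|X\|^2}\nabla_\tau. \tag{2.1}$$

The variables $\xi_i\sim\mathcal N(0,I_d)$ and $\zeta_i\sim\mathrm{Unif}[1,1+\delta]$ are independent and are redrawn in each round. The next center is $T^{-1}\sum_\tau\theta_\tau$. The master stores a constant number of vectors in $\mathbb R^d$ and needs no copy of the data.

## 3 Main Results

We first recall the quantities used in [1, 3]. Let $\mathcal C$ be the smallest closed cone containing $\mathcal K-\theta^*$, and assume that $\mathcal T=X\mathcal C\cap\mathbb S^{n-1}$ is nonempty. The Gaussian width is $\omega(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}\langle g,u\rangle$, with $g$ standard normal.

**Definition 1 (Minimal load).** For $\eta>0$, let $m_0=(\omega(\mathcal T)+\eta)^2$. Also set
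$$\phi(x)=\sup\{\langle u,x\rangle:u\in\mathcal C,\ \|u\|\le1\},\qquad \bar m=m+\mathbb E\,\phi(\xi)^2 .$$

**Definition 2 (Feature matrix).** Let $\lambda$ and $\sigma^2$ be the minimum and maximum of $\|Xu\|^2$ over unit vectors $u\in\mathcal C$. The uncoded rate $\rho(\tilde\mu)$ is the supremum of $u^T(I-\tilde\mu X^TX)v$ over $u,v\in\mathcal C$ of norm at most one.

The stragglers enter through a single number.

**Definition 3 (Effective load).** With $g\sim\mathcal N(0,I_m)$, let $m_{\rm eff}=\big(\mathbb E\min_{S\in\mathfrak S}\|g_{S^c}\|\big)^2$. For $x\in[0,1)$, let $\psi(x)=\mathbb E[g_1^2\mathbf 1\{|g_1|\le t_x\}]$, where $\mathbb P(|g_1|>t_x)=x$.

**Lemma 1.** For the family $\mathfrak S_s$ we have $m_{\rm eff}\ge m\psi(s/m)-1$. If $m\to\infty$ and $s/m\to x<1$, then $m_{\rm eff}/m\to\psi(x)$. Moreover, $\frac\pi6(1-x)^3\le\psi(x)\le(1-x)^3$.

**Theorem 1.** Assume one of the following.

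**(a)** $\mathcal R$ is convex, $\lambda>0$, and
$$m_{\rm eff}>m_0. \tag{3.1}$$
Set $\Gamma=\dfrac{\bar m\|X\|^2}{\lambda(\sqrt{m_{\rm eff}}-\sqrt{m_0})^2}$, $\ \delta=\frac16$, $\ \Lambda=18\Gamma$ and $\varrho=\frac12$.

**(b)** $\mathcal R$ is arbitrary, and for some $\tilde\mu>0$ and $\gamma\in(0,1)$,
$$2\Big(\rho(\tilde\mu)+\tilde\mu\sigma^2\frac{m_0}{m_{\rm eff}}\Big)\le1-\gamma. \tag{3.2}$$
Set $\Gamma=\tilde\mu\bar m\|X\|^2/m_{\rm eff}$, $\ \delta=\gamma/48$, $\ \Lambda=6\Gamma/\gamma$ and $\varrho=1-\gamma/10$.

Let $C_1$ be a sufficiently large absolute constant, let $J\ge1$, and put
$$L=\frac{C_1\sqrt\Lambda}{\delta^4},\qquad \beta=\frac1{4L\Lambda},\qquad T=\Big\lceil\frac2{\beta\delta}\Big\rceil,\qquad N=\big\lceil(\eta^2+\log (JT))^2L^6\big\rceil .$$
Given $D_0>0$ and $c_0$ with $\|c_0-\theta^*\|\le D_0$, run $J$ epochs with radii
$$D_j=\max\Big\{\varrho^jD_0,\ \ 4\sqrt{\frac{\Lambda m}{\delta\bar m}}\,\frac{\|w\|}{\|X\|}\Big\}.$$
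Then against any adversary, with probability at least $1-7e^{-\eta^2/8}-Je^{-m}$, the centers satisfy
$$\|c_j-\theta^*\|\le D_j\qquad\text{for all }j\le J .$$

Until the noise floor is reached, the error bound therefore halves every $O(\Gamma^{3/2})$ rounds in case (a), and every $O(\Gamma^{3/2}\gamma^{-8})$ rounds in case (b). For example, if $X$ has orthonormal columns, then $\bar m\le2m+1$. The number of rounds is then bounded in terms of $m/m_{\rm eff}$ and $m_0/m_{\rm eff}$ alone.

Condition (3.1) cannot be relaxed, even for sparse regression.

**Theorem 2.** Let $X=I_d$, $w=0$ and $\mathcal R=\|\cdot\|_1$, and let $\theta^*$ have exactly $k\ge1$ nonzero entries. Fix $\eta>0$ and $\gamma\in(0,1)$. Suppose that $d/k\to\infty$, that $\log(1+m/k)=o(\log(d/k))$, and that $m_{\rm eff}\le(1-\gamma)m_0$. Then, with probability tending to one, there are $S\in\mathfrak S$ and $\theta\in\mathcal K\setminus\{\theta^*\}$ with $A_{S^c}X\theta=A_{S^c}y$.

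If this set $S$ straggles in every round, no method can distinguish $\theta$ from $\theta^*$ using the workers' answers. For $\mathfrak S_s$ with $s/m$ bounded away from one, the growth condition on $m$ follows from the other hypotheses.

**Remark 1 (Comparison with [1]).** The bound in [1, Theorem 1] contracts when $\kappa(\rho+\tilde\mu\sigma^2\epsilon)<1$, where $\kappa=1$ for convex $\mathcal R$ and $\kappa=2$ otherwise. Since $\rho+\tilde\mu\sigma^2\ge1$, this forces $\epsilon<1$. Lemma 1 then gives $m_{\rm eff}\ge m/4$, so $m_0/m_{\rm eff}\le\epsilon^2/4$. Thus our conditions hold whenever theirs does.

Because $\rho\ge1-\tilde\mu\lambda$, their condition also requires $m>16m_0(\sigma^2/\lambda)^2$. Condition (3.1) has no such factor.

**Remark 2 (Load vs. straggler toleration).** By Lemma 1, the solution of $m\psi(s/m)=m_0$ satisfies
$$m=s+\Theta\big(m_0+m_0^{1/3}s^{2/3}\big).$$
If only whole workers straggle, $\mathfrak S$ is a small subfamily of $\mathfrak S_s$. Gaussian concentration gives $\sqrt{m_{\rm eff}}\ge\sqrt{m-s-1}-\sqrt{2\log|\mathfrak S|}$. Hence $m=s+(1+o(1))m_0$ suffices in case (a) when the number of workers is $o(m_0)$.

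**Remark 3 (Why the update changes).** Take $n=d=1$, $X=1$, $\theta^*=w=0$ and $\mathcal K=\{-1,0,1\}$. PGD moves from $\pm1$ to $0$ only if $\mu\|A_{S^c}\|^2\in[\frac12,\frac32]$. With $|S|=m/4$ and $m$ large, the adversary can bring $\|A_{S^c}\|^2/m$ close to either $\psi(\frac14)\approx0.276$ or $1-\psi(\frac34)\approx0.992$. The ratio exceeds three, so every learning-rate schedule fails. Condition (3.2) holds for this problem once $m$ is large.

For convex $\mathcal R$ and $w=0$, the argument of [3, Theorem 2.3] shows that PGD itself converges under (3.1). Take $\mu=\|AX\|^{-2}$, so that $B=I-\mu X^TA_{S^c}^TA_{S^c}X\succeq0$. Successive errors obey $\|h_+\|^2\le h_+^TBh$. Cauchy–Schwarz and Lemma 2 below then give the rate $1-\mu\lambda(\sqrt{m_{\rm eff}}-\sqrt{m_0})^2$. For $X=I_d$ with $d\gg m$, this bound needs order $d/m$ rounds to halve the error. Theorem 1 removes that factor.

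**Remark 4 (Costs and limitations).** The master performs $N^2$ projections per round instead of one, and needs bounds on the parameters in Theorem 1. The number of rounds involves the full norm $\|X\|$, and its exponents are not optimized. Our noise floor uses $\|w\|$, whereas [1] has a finer factor that depends on the direction of $w$. Where [1] applies, PGD may therefore be preferable. We do not claim that the factor $2$ in (3.2) is optimal.

**Remark 5 (Related work).** Without stragglers and with $X=I$, Oymak, Recht and Soltanolkotabi [3] prove dimension-free rates for PGD when $m>4m_0$ (convex) or $m>32m_0$ (nonconvex). Karakus et al. [2] handle changing stragglers under a near-isometry condition on all of $\mathbb R^n$. Wang [5] and Han and Xu [4] show that Gaussian matrices stay well conditioned after any fixed fraction of erasures. The cubic law with constant $\pi/6$ appears in [4]. Algebraic schemes such as [6] use other encodings, to which Theorem 2 does not apply.

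The update (2.1) borrows from dual averaging [7], random perturbation [8, 9] and the Frank–Wolfe method [10]. The main new ingredient is Lemma 4, which shows that the perturbed dual objective is approximately smooth, with a constant free of the dimension. Its proof uses the PAC-Bayesian change of measure, as in [11, 12].

Finally, [1] asks whether its theorem extends to the randomized discrete cosine transform (DCT). For worst-case stragglers it does not. The reason is the known ill-conditioning of contiguous Fourier submatrices [16].

**Proposition 1.** Let $A$ consist of $m$ distinct random rows of the orthogonal DCT-II matrix, scaled by $\sqrt n$, with arbitrary column signs. Let $X=[I_d\ \ 0]^T$, $\mathcal K=\mathbb R^d$, $w=0$, $d\ge2$ and $4\le s<m$. With probability at least $1-e^{-s/6}-2^{-m}$, the worst-case rate of PGD is at least $1-16md\,e^{-ds/m}$ for every constant learning rate.

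For $m=Cd$ and $s=d$ this rate is $1-e^{-\Omega(d)}$, however large the constant $C$ is.

## 4 Numerical Comparison

The table evaluates the sufficient ratio $m/m_0$ for $X=I$, $\tilde\mu=1$ and $m_0\to\infty$. It is computed from the formulas above, not from simulations. A dash means that no load satisfies the condition.

| $s/m$ | 0 | 0.01 | 0.02 | 0.1 | 0.25 | 0.5 |
|---|---|---|---|---|---|---|
| Convex, [1] | 16 | 66 | 1217 | – | – | – |
| Convex, Theorem 1 | 1 | 1.09 | 1.17 | 1.78 | 3.62 | 14.0 |
| Nonconvex, [1] | 64 | – | – | – | – | – |
| Nonconvex, Theorem 1 | 2 | 2.18 | 2.34 | 3.57 | 7.24 | 28.0 |

## 5 Proofs

The letter $C$ denotes absolute constants that do not depend on $C_1$. We may assume $\eta\ge3$, since Theorem 1 is otherwise vacuous. In both cases of the theorem, $m_0\le m$ and $\Lambda\ge1$. In case (b) this follows from $\tilde\mu\sigma^2\ge1-\rho>\frac12$.

The next lemma is proved in the Appendix.

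**Lemma 2.** If $m_0\le m$, the following hold with probability at least $1-6e^{-\eta^2/8}$. First,
$$\|A_{S^c}u\|\ge\sqrt{m_{\rm eff}}\,\|u\|-\sqrt{m_0}\qquad\text{for all }S\in\mathfrak S,\ u\in\overline{\rm conv}\,\mathcal T. \tag{5.1}$$
Second, $\|Au\|\le2\sqrt m\|u\|$ for all $u\in X\mathcal C\cup\{w\}$.

Call this event $\mathcal E$, and consider one epoch. Its radius is deterministic, so we rescale $\mathcal K,\theta^*,w,c$ to make $D=1$. Write
$$h_0=c-\theta^*,\qquad M=\frac{AX}{\sqrt{\bar m}\|X\|},\qquad \tilde w=\frac{Aw}{\sqrt{\bar m}\|X\|},\qquad b=\frac\delta{\sqrt{\bar m}}.$$
Assume $\|h_0\|\le1$. The function $\phi$ is nonnegative, sublinear and 1-Lipschitz, and $b^2\mathbb E\phi(\xi)^2\le\delta^2$. On $\mathcal E$,
$$\|Mu\|\le2\|u\|\ \ (u\in\mathcal C),\qquad \phi(M^Tr)\le2\|r\|\ \ (r\in\mathbb R^m),\qquad \Lambda\|\tilde w\|^2\le\delta/4. \tag{5.2}$$

### 5.1 A convex potential

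For a finitely supported random vector $\mathsf h\in\mathcal K-\theta^*$, define
$$\Omega(\mathsf h)=\frac\delta2\|\mathbb E\mathsf h\|^2+\frac{1-\delta}2\mathbb E\|\mathsf h\|^2,\qquad \Psi(x)=\sup_{\mathsf h}\big\{\langle x,\mathbb E\mathsf h\rangle-\Omega(\mathsf h)\big\}.$$
The function $v\mapsto\inf\{\Omega(\mathsf h):\mathbb E\mathsf h=v\}$ is $\delta$-strongly convex. Its conjugate $\Psi$ is therefore convex with a $1/\delta$-Lipschitz gradient. The same holds for $\Psi_a(x)=\mathbb E\Psi(x+a\xi)$.

The choice $\mathsf h=0$ is allowed, and $\langle x,\mathbb E\mathsf h\rangle\le\phi(x)\mathbb E\|\mathsf h\|$. Hence any $\mathsf h$ with nonnegative objective has $\mathbb E\|\mathsf h\|\le3\phi(x)$, and
$$0\le\Psi(x)\le\frac{\phi(x)^2}{2(1-\delta)},\qquad \Psi(x+z)-\Psi(x)\le3\phi(z)\phi(x+z). \tag{5.3}$$

**Lemma 3.** Run $\mathcal Q(\theta^*+x)$, and let $\mathsf h=\vartheta_j-\theta^*$ for a uniform index $j\le N$. Then $\|\mathsf h\|\le5\phi(x)+1$ and
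$$\Psi(x)\le\langle x,\mathbb E\mathsf h\rangle-\Omega(\mathsf h)+2\delta(5\phi(x)+1)^2\frac{\log(eN)}N .$$

*Proof.* Translate so that $\theta^*=0$. The point $\vartheta_j$ maximizes $\langle x-\delta z_{j-1},\vartheta\rangle-\frac{1-\delta}2\|\vartheta\|^2$ over $\mathcal K$. Comparing with $\vartheta=0$ gives $\|\vartheta_j\|\le2.4\,\phi(x)+0.4\|z_{j-1}\|$. The first claim follows by induction.

Since $-\frac12\|v\|^2\le-\langle z,v\rangle+\frac12\|z\|^2$ for all $v$ and $z$,
$$\Psi(x)\le\langle x,\vartheta_j\rangle-\tfrac{1-\delta}2\|\vartheta_j\|^2-\delta\big[\langle z_{j-1},\vartheta_j\rangle-\tfrac12\|z_{j-1}\|^2\big].$$
The bracket equals $\frac j2\|z_j\|^2-\frac{j-1}2\|z_{j-1}\|^2-\frac1{2j}\|\vartheta_j-z_{j-1}\|^2$. Average over $j$ and telescope. ∎

### 5.2 Smoothness of the dual objective

For $r\in\mathbb R^m$ define the convex functions
$$F_0(r)=\Psi_b(h_0-M^Tr),\qquad F(r)=\mathbb E\big[\zeta^{-1}F_0(\zeta r)\big].$$
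Neither depends on the stragglers. For a function $f$, write $\Sigma_f(r,\Delta)=f(r+\Delta)+f(r-\Delta)-2f(r)$. The next bound must be uniform in $h_0$, because the center depends on $A$.

**Lemma 4.** On $\mathcal E$, outside an event of probability at most $e^{-m}$,
$$\Sigma_F(r,\Delta)\le L\|\Delta\|^2+L^{-4}$$
for all $\|h_0\|\le1$, $\|r\|\le\sqrt{2\Lambda}$ and $\|\Delta\|\le1$.

*Proof.* Put $a=b/\sqrt2$ and $R=8\sqrt\Lambda$.

**Step 1: a fixed point and a Gaussian direction.** Fix $x$ and $\Delta\ne0$. The vector $z=M^T\Delta$ is centered Gaussian with covariance at most $v^2I$, where $v^2=\|\Delta\|^2/\bar m$. Let $f(z)=\Sigma_{\Psi_a}(x,z)$ and $a'=\sqrt{a^2+v^2}$. Jensen's inequality, (5.3) and Cauchy–Schwarz give
$$\mathbb Ef\le2\big(\Psi_{a'}(x)-\Psi_a(x)\big)\le6(a'-a)\sqrt{\bar m}\big(\phi(x)+a'\sqrt{\bar m}\big)\le\frac6\delta\|\Delta\|^2(1+\phi(x)).$$
The last step uses $a'-a=v^2/(a+a')$.

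The function $f$ is nonnegative and has a $2/\delta$-Lipschitz gradient. Hence $\|\nabla f\|^2\le4f/\delta$, and $\sqrt f$ is $\delta^{-1/2}$-Lipschitz. By Gaussian concentration, $Y=(\sqrt f-\mathbb E\sqrt f)_+$ satisfies $\mathbb E e^{\delta Y^2/(4v^2)}\le2$. Since $f\le2\mathbb Ef+2Y^2$,
$$\mathbb E\exp\Big(\frac{\delta}{8v^2}\Big[f-\frac{12}\delta\|\Delta\|^2(1+\phi(x))\Big]\Big)\le2. \tag{5.4}$$

**Step 2: all centers at once.** Fix $r\perp\Delta$, both of norm at most $R$. Let $Z(x)$ be the exponent in (5.4) with $x$ replaced by $x-M^Tr$. The vectors $M^Tr$ and $M^T\Delta$ are independent, so $\mathbb E_Ae^{Z(x)}\le2$ for every $x$. By Fubini's theorem and Markov's inequality, $\mathbb E_\xi e^{Z(a\xi)}\le e^t$ except with probability $2e^{-t}$.

We use the entropy inequality $\mathbb E_\nu Z\le\log\mathbb E_\pi e^Z+\mathrm{KL}(\nu\|\pi)$, with $\nu=\mathcal N(h_0,a^2I)$ and $\pi=\mathcal N(0,a^2I)$. It gives
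$$\mathbb E_\xi Z(h_0+a\xi)\le t+\bar m/\delta^2\qquad\text{simultaneously for all }\|h_0\|\le1 .$$
Now $\mathbb E_\xi\Psi_a(\cdot+a\xi)=\Psi_b$, and on $\mathcal E$ we have $\mathbb E_\xi\phi(h_0+a\xi-M^Tr)\le2+2R$. Taking $t=18m\log L$ yields
$$\Sigma_{F_0}(r,\Delta)\le L_0\|\Delta\|^2,\qquad L_0=\frac C\delta\big(\sqrt\Lambda+\delta^{-2}+\log L\big).$$

**Step 3: all orthogonal pairs.** The set of such pairs $(r,\Delta)$ contains an $L^{-7}$-net of size at most $(3RL^7)^{2m}\le L^{16m}$. Step 2 holds on this net except with probability $2L^{-2m}\le e^{-m}$. By (5.2) and (5.3), $F_0$ is $CR$-Lipschitz on the ball of radius $2R$. Therefore, with $\epsilon_0=CL_0RL^{-7}$,
$$\Sigma_{F_0}(r,\Delta)\le L_0\|\Delta\|^2+\epsilon_0\qquad\text{whenever }r\perp\Delta\text{ and }\|r\|,\|\Delta\|\le R. \tag{5.5}$$
Averaging over $\zeta$ gives $\Sigma_F(r,\Delta)\le2L_0\|\Delta\|^2+\epsilon_0$ for $r\perp\Delta$ with $\|r\|\le\sqrt{2\Lambda}$ and $\|\Delta\|\le2$.

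**Step 4: the radial direction.** This step is the reason for the multiplier $\zeta$. Let $\|r\|\le\sqrt{2\Lambda}$, and let $\Delta=ur$ with $u\in\mathbb R$ and $\|\Delta\|\le2$. The function
$$\chi(t)=F_0(tr)-F_0(0)-t\langle\nabla F_0(0),r\rangle$$
is smooth, convex and nonnegative, with $\chi'(0)=0$. Applying (5.5) to the pair $(0,tr)$ gives $\chi(t)\le L_0t^2\|r\|^2+\epsilon_0$ whenever $\|tr\|\le R$. Also,
$$\Sigma_F(r,ur)=\mathbb E\,\zeta^{-1}\big[\chi(\zeta+\zeta u)+\chi(\zeta-\zeta u)-2\chi(\zeta)\big].$$
If $|u|>\frac12$, then $|\zeta\pm\zeta u|\le4|u|$, so this is at most $32L_0\|\Delta\|^2+2\epsilon_0$.

On $|u|\le\frac12$, the second derivative of $u\mapsto\mathbb E\zeta^{-1}\chi(\zeta+\zeta u)$ is
$$\frac1\delta\int_1^{1+\delta}\zeta\,\chi''(\zeta+\zeta u)\,d\zeta\le\frac3\delta\chi'(2)\le\frac3\delta\chi(3).$$
In both cases, $\Sigma_F(r,\Delta)\le\frac C\delta(L_0\|\Delta\|^2+\epsilon_0)$.

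**Step 5: conclusion.** Split a general $\Delta$ into parts orthogonal and parallel to $r$. By convexity in $\Delta$,
$$\Sigma_F(r,\Delta)\le\tfrac12\Sigma_F(r,2\Delta_\perp)+\tfrac12\Sigma_F(r,2\Delta_\parallel)\le\frac C\delta\big(L_0\|\Delta\|^2+\epsilon_0\big).$$
We have $L_0/\delta\le C\sqrt\Lambda\,\delta^{-4}\log C_1$. For large $C_1$, the right side is therefore at most $L\|\Delta\|^2+L^{-4}$. ∎

### 5.3 Analysis of one epoch

Work on the events of Lemmas 2 and 4. Let $e_\tau=(M(\theta_\tau-\theta^*)-\tilde w)_{S_\tau^c}$. By (2.1), $G_\tau=M^Tr_\tau$, where $r_0=0$ and $r_{\tau+1}=(1-\beta)r_\tau+\beta\Lambda e_\tau$. Define
$$W_\tau=F(r_\tau)+\frac{\|r_\tau\|^2}{2\Lambda}\ge0 .$$
By (5.3), $W_0\le(1+\delta)^2/(2(1-\delta))\le1$. Suppose inductively that $W_\tau\le1$, so that $\|r_\tau\|\le\sqrt{2\Lambda}$. Condition on $A$ and the past, and drop the index $\tau$.

Draw $(\xi,\zeta)$, put $x=h_0+b\xi-\zeta M^Tr$, and then draw $\mathsf h$ as in Lemma 3. Taking expectations over all these draws, set
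$$\bar h=\mathbb E\mathsf h,\qquad V^2=\mathbb E\|\mathsf h-h_0\|^2,\qquad p=(M\bar h)_{S^c}.$$

**Sampling error.** The vector $\theta_\tau-\theta^*$ is an average of $N$ independent copies of $Y=\mathcal Q(\theta^*+x)-\theta^*$, whose mean is $\bar h$. Lemma 3 and (5.2) give
$$\|Y\|+\|MY\|\le3(5\phi(x)+1)\le C(\sqrt\Lambda+b\phi(\xi)).$$
For $q\ge2$, the right side has $L^q$ norm at most $C\sqrt{\Lambda q}$. By symmetrization and the Khintchine–Kahane inequality, the sample mean of $(Y,MY)$ has $L^q$ error at most $Cq\sqrt{\Lambda/N}$. Take $q=\eta^2+\log(JT)$ and apply Markov's inequality. Except with probability $e^{-q}$, the error is at most $\delta/\sqrt\Lambda$. Then, for every choice of $S$,
$$\|\theta_\tau-\theta^*-\bar h\|\le\delta,\qquad \Lambda\|e-p\|^2\le(\delta+\sqrt\delta/2)^2\le\delta. \tag{5.6}$$
In particular $\|e\|\le C\sqrt\Lambda$, so the step $\Delta=\beta(\Lambda e-r)$ has norm at most one.

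**An affine minorant.** Let $\Omega_x$ be the value of $\Omega$ at the conditional law of $\mathsf h$ given $(\xi,\zeta)$. Put
$$U=\mathbb E\,\zeta^{-1}\big[\Omega_x-\langle h_0+b\xi,\mathsf h\rangle\big],\qquad \ell(r')=-U-\langle M\bar h,r'\rangle .$$
The definition of $\Psi$ gives $F\ge\ell$ everywhere. Lemma 3 gives $F(r)\le\ell(r)+\epsilon_1$, where $\epsilon_1\le C\delta\Lambda\log(eN)/N\le C\delta\Lambda L^{-5}$. For large $C_1$,
$$2\epsilon_1+L^{-4}\le\beta\delta/2. \tag{5.7}$$
To bound $U$, complete the square and use $b\,\mathbb E[\phi(\xi)\|\mathsf h\|]\le\delta(V+1)$. This gives
$$2U\ge\frac{1-\delta}{1+\delta}V^2-1-2\delta(V+1)\ge(1-3\delta)V^2-1-3\delta. \tag{5.8}$$

**Descent.** Write $F(r+\Delta)=2F(r)-F(r-\Delta)+\Sigma_F(r,\Delta)$. The properties of $\ell$ and Lemma 4 yield
$$\begin{aligned}F(r+\Delta)&\le F(r)-\langle M\bar h,\Delta\rangle+\epsilon_1+L\|\Delta\|^2+L^{-4}\\&\le(1-\beta)F(r)-\beta U-\beta\Lambda\langle p,e\rangle+2\epsilon_1+L\|\Delta\|^2+L^{-4}.\end{aligned}$$
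The quadratic part of $W$ satisfies the identity
$$\frac{\|r+\Delta\|^2}{2\Lambda}=(1-\beta)\frac{\|r\|^2}{2\Lambda}+\frac{\beta\Lambda}2\|e\|^2-\frac{1-\beta}{2\beta\Lambda}\|\Delta\|^2,$$
and the last coefficient is at least $L$. Add the two displays, and use $\|e\|^2-2\langle p,e\rangle=\|e-p\|^2-\|p\|^2$ together with (5.6)–(5.8):
$$W_{\tau+1}\le(1-\beta)W_\tau+\frac\beta2\Big[1+5\delta-(1-3\delta)V_\tau^2-\Lambda\|p_\tau\|^2\Big].$$
Thus $W_{\tau+1}\le1$, which closes the induction. Summing over $\tau$ and using $\beta T\ge2/\delta$ gives
$$\frac1T\sum_{\tau<T}\Big[(1-3\delta)V_\tau^2+\Lambda\|p_\tau\|^2\Big]\le1+6\delta. \tag{5.9}$$

### 5.4 Proof of Theorem 1

By (5.6), the next center has error at most $\delta+\big(T^{-1}\sum_\tau\|\bar h_\tau\|^2\big)^{1/2}$. We show that this is at most $\varrho$.

**Case (a).** Convexity gives $\bar h_\tau\in\mathcal C$, so (5.1) gives $\|\bar h_\tau\|^2\le\Gamma\|p_\tau\|^2$. By (5.9), the error is at most $\frac16+\sqrt{2/18}=\frac12$.

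**Case (b).** Let $H=\mathbb E\|\mathsf h\|$. The variance of $\mathsf h$ is at most $V^2$, so $H^2\le V^2+\|\bar h\|^2$. With an independent copy $\mathsf h'$,
$$\|\bar h\|^2-\tilde\mu\|X\bar h\|^2=\mathbb E\,\mathsf h^T(I-\tilde\mu X^TX)\mathsf h'\le\rho H^2 .$$
The vector $X\bar h$ lies in $\mathbb E\|X\mathsf h\|\cdot\overline{\rm conv}\,\mathcal T$. Hence (5.1) gives
$$\sqrt{m_{\rm eff}}\,\|X\bar h\|\le\sqrt{m_0}\,\sigma H+\|A_{S^c}X\bar h\| .$$
Square this using $(u+v)^2\le(1+\frac\gamma2)u^2+\frac3\gamma v^2$, and apply (3.2):
$$2\|\bar h\|^2\le(1-\tfrac\gamma2)H^2+\Lambda\|p\|^2 .$$
Therefore $(1+\frac\gamma2)\|\bar h\|^2\le(1-3\delta)V^2+\Lambda\|p\|^2$. By (5.9), the error is at most
$$\frac\gamma{48}+\sqrt{\frac{1+\gamma/8}{1+\gamma/2}}\le\frac\gamma{48}+1-\frac\gamma8\le\varrho .$$

Undoing the rescaling gives $\|c_{j+1}-\theta^*\|\le\varrho D_j\le D_{j+1}$. The failure probabilities are $6e^{-\eta^2/8}$ for Lemma 2, $Je^{-m}$ for Lemma 4, and $JTe^{-q}=e^{-\eta^2}$ for sampling. ∎

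### 5.5 Proof of Theorem 2

We use a sharp-constant form of the Gaussian quotient property (compare [15]). Let $\mathcal Z$ consist of the unit vectors that have $m$ entries equal to $\pm m^{-1/2}$, all outside the support of $\theta^*$. Splitting those coordinates into $m$ blocks and taking the largest Gaussian entry in absolute value from each shows that $\omega(\mathcal Z)\ge(1-o(1))\sqrt{2m\log(d/k)}$.

By (A.1) below and Gaussian concentration, with probability tending to one, $A\,{\rm conv}\,\mathcal Z$ contains the centered ball of radius $(1-o(1))\sqrt{2m\log(d/k)}$. After scaling, every vector of norm at most $(1-o(1))\sqrt{2k\log(d/k)}$ equals $Az$ for some $z$ that vanishes on the support of $\theta^*$ and has $\|z\|_1\le\sqrt k$.

Let $u=-{\rm sign}(\theta^*)/\sqrt k$. By [14], $\omega(\mathcal T)^2\le2k\log(d/k)+O(k)$. Concentration and the hypothesis then give, with probability tending to one, a set $S\in\mathfrak S$ with
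$$\|A_{S^c}u\|\le(\sqrt{1-\gamma}+o(1))\sqrt{2k\log(d/k)} .$$
Choose $z$ as above with $Az=-A_{S^c}u$. For small $t>0$, the vector $\theta=\theta^*+t(u+z)$ differs from $\theta^*$, has $\|\theta\|_1\le\|\theta^*\|_1$, and satisfies $A_{S^c}\theta=A_{S^c}\theta^*$. ∎

## Appendix

We use two results of Gordon [13]. The first concerns centered Gaussian arrays $(P_{ij})$ and $(Q_{ij})$. Suppose that $\mathbb EP_{ij}P_{i'j'}\ge\mathbb EQ_{ij}Q_{i'j'}$, with equality when $i=i'$. Then for all thresholds $t_i$,
$$\mathbb P\big(\max_jP_{ij}\ge t_i\text{ for all }i\big)\ge\mathbb P\big(\max_jQ_{ij}\ge t_i\text{ for all }i\big).$$
This extends by approximation to the compact index sets used below. The second result says that for $\mathcal Z\subset\mathbb S^{n-1}$,
$$\mathbb E\min_{\|v\|=1}\sup_{z\in\mathcal Z}v^TAz\ge\omega(\mathcal Z)-\sqrt m,\qquad \mathbb E\sup_{z\in\mathcal Z}\|Az\|\le\omega(\mathcal Z)+\sqrt m. \tag{A.1}$$

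**Proof of Lemma 2.** We follow [1, Lemma 1], but keep the exact expectation that defines $m_{\rm eff}$. The outer index is $(u,S)$, and the inner index is a unit vector $v$ supported on $S^c$. With independent standard Gaussians $g_0\in\mathbb R$, $g\in\mathbb R^m$ and $g'\in\mathbb R^n$, set
$$P=v^TAu+g_0\|u\|,\qquad Q=\|u\|\langle g,v\rangle+\langle g',u\rangle .$$
The difference of covariances is $(\|u\|\|u'\|-\langle u,u'\rangle)(1-\langle v,v'\rangle)\ge0$, and it vanishes when $u=u'$.

Except with probability $2e^{-\eta^2/8}$, we have both $\min_S\|g_{S^c}\|\ge\sqrt{m_{\rm eff}}-\eta/2$ and $\inf_u\langle g',u\rangle\ge-\omega(\mathcal T)-\eta/2$. Since $\|u\|\le1$, it follows that $\max_vQ\ge\sqrt{m_{\rm eff}}\|u\|-\sqrt{m_0}$ for all $(u,S)$. Gordon's comparison transfers this bound to $P$. Conditioning on $g_0\le0$ shows that (5.1) fails with probability at most $4e^{-\eta^2/8}$.

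The upper bounds for $X\mathcal C$ and for $w$ follow from (A.1), concentration and $\omega(\mathcal T)+\eta\le\sqrt m$. Each fails with probability at most $e^{-\eta^2/2}$. ∎

**Proof of Lemma 1.** The variable $Y=\min_{|S|\le s}\|g_{S^c}\|$ is 1-Lipschitz in $g$, so its variance is at most one. For $s\ge1$ and $t=t_{s/m}$,
$$Y^2\ge\sum_i\min(g_i^2,t^2)-st^2,$$
and the right side has mean $m\psi(s/m)$. For $s=0$ we have $\mathbb EY^2=m$. This proves the lower bound.

If $s/m\to x>x'$, then with probability tending to one, all coordinates with $|g_i|>t_{x'}$ can be deleted. The law of large numbers and the variance bound give $\limsup m_{\rm eff}/m\le\psi(x')$. Now let $x'\uparrow x$. For $x=0$, use $m_{\rm eff}\le m$.

The quantile function $f$ of $|g_1|$ is convex, with $f(0)=0$ and $f'(0)=\sqrt{\pi/2}$. Hence $\psi(1-p)/p^3=\int_0^1(f(up)/p)^2du$ increases from $\pi/6$ to $1$ as $p$ goes from $0$ to $1$. ∎

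**Proof of Proposition 1.** Up to column signs, row $i$ has entries $a_i\cos((j+\frac12)t_i)$ for $0\le j<n$. Here $t_i=\pi i/n$, $a_0=1$, and $a_i=\sqrt2$ for $i\ge1$. Put $t_*=\pi s/(4m)$. The expected number of sampled rows with $t_i<t_*$ is at most $s/4+1\le s/2$. By the Chernoff bound for sampling without replacement, there are at most $s$ such rows, except with probability $e^{-s/6}$. Let $S$ be the set of these rows.

With the Chebyshev polynomial $T_{2d-1}$, write
$$f(t)=T_{2d-1}\Big(\frac{\cos(t/2)}{\cos(t_*/2)}\Big)=\sum_{j<d}v_j\cos\big((j+\tfrac12)t\big).$$
Then $|f|\le1$ on $[t_*,\pi]$. Since $\sec x\ge\cosh x$ on $[0,\pi/2)$, we also have $\sqrt d\,\|v\|\ge f(0)\ge\frac12e^{(2d-1)t_*/2}$. Thus $X^TA_{S^c}^TA_{S^c}X$ has an eigenvalue at most $8md\,e^{-ds/m}$. This proves the claim for $\mu<2$.

Except with probability $2^{-m}$, some sampled row has $t_i\le\pi/2$. Its first entry has modulus at least one, so $\|AX\|\ge1$. For $\mu\ge2$, the iteration with no stragglers then has an eigenvalue of modulus at least one. ∎
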